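# Hardness of Approximation for the Asymmetric Traveling Salesman Path Problem with One or Two Path Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the *path-constrained* asymmetric traveling salesman path problem (ATSPP) we seek a shortest $s$-$t$ walk that visits all vertices of a directed graph, and visits a given sequence of vertices in order. Chekuri and Pál gave an $O(\log n)$ approximation, and a constant ratio follows from later work. We show that, unless P = NP, no polynomial time algorithm achieves a constant ratio below $1+e^{-1/2}\approx 1.606$. With two sequences, each to be visited in its own order, the bound becomes $2$. Both bounds hold for paths and for tours, in unweighted graphs, and even when a Hamiltonian cycle is supplied with the input. On such instances the bound for two sequences is tight.

**ACM Classification:** F.2.2, G.2.2

**AMS Classification:** 68Q17, 68W25, 90C27

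**Key words and phrases:** hardness of approximation, directed graph, traveling salesman path, ordered TSP, antichain

## 1 Introduction

An instance of the asymmetric traveling salesman path problem (ATSPP) consists of a directed graph on $n$ vertices, non-negative arc lengths, and vertices $s$ and $t$. The goal is a shortest $s$-$t$ walk through all the vertices. The case $s=t$ is the tour problem ATSP. Chekuri and Pál [7] obtained an $O(\log n)$ approximation for ATSPP. A constant ratio follows from the ATSP algorithm of Svensson, Tarnawski and Végh [19] and a reduction of Feige and Singh [11]. Hajiaghayi and Yun [14] recently reported a ratio below $12.27$ for both problems. Karpinski, Lampis and Schmied [15] showed that constant ratios below $75/74$ are NP-hard to achieve.

This paper is about the second problem studied in [7]. A *path constraint* is a sequence of distinct vertices, other than $s$ and $t$, that must occur as a subsequence of the walk. Path-constrained ATSPP has one such constraint. By short-cutting, it is the same as finding a shortest Hamiltonian path in the shortest path metric that respects the order.

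Chekuri and Pál proved the same ratio for this problem as for ATSPP. The proof of their augmentation lemma also turns any $\beta$ approximation for ATSPP into a $1+2\beta$ approximation with a path constraint. One may therefore ask whether the constraint has to cost anything. The best published lower bound that we know of is the one inherited from ATSP.

We show that the constraint is costly even when the unconstrained problem has already been solved. Call an instance *certified* if every arc has length one and the input includes a Hamiltonian cycle of the graph. The cycle need not respect the constraint.

**Theorem 1.1.** *Let $\varepsilon>0$. Unless* P = NP, *path-constrained* ATSPP *has no polynomial time $(1+e^{-1/2}-\varepsilon)$ approximation. This holds for certified instances whose degrees are bounded in terms of $\varepsilon$, both when $s=t$ and when $s\ne t$.*

We also allow several path constraints on disjoint sets of vertices, which the walk may interleave freely. For two constraints we determine the approximability of certified instances. Let OPT denote the optimum length.

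**Theorem 1.2.** *Let $\varepsilon>0$. Unless* P = NP, ATSPP *with two path constraints has no polynomial time $(2-\varepsilon)$ approximation, under the same restrictions as in Theorem 1.1. For certified instances with any fixed number of path constraints, a feasible walk of length at most $\mathrm{OPT}+n\le 2\cdot\mathrm{OPT}+1$ can be found in polynomial time.*

**Ordered vs unordered walks:** A path constraint can force a walk to cross an acyclic network once for each of $K$ source-sink pairs. If these crossings miss some vertices, the walk needs further crossings. Arguments based on maximum coverage [10] suggest that a $1/e$ fraction of the vertices will be missed. In a directed graph, however, the cost of the repair depends on where the missed vertices lie. If they contain an *antichain*, a set in which no vertex can reach another, then each vertex of the antichain needs its own crossing.

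We build a network in which every choice of paths misses a large antichain, unless a given Label Cover instance has high value. The source-sink pairs come in groups, and each pair chooses its path by choosing a label. Two effects produce the antichain. Paths whose label is popular in their group are squeezed, somewhere in the network, into a small part of its width. The remaining paths are made to cross one another in grids, so that two paths block at most about one vertex of the antichain. Random overlaps among these paths then give the constant $e^{-1/2}$.

A second constraint lets us store the label of a group in the offset between the two sequences. To use unpopular labels, a walk has to serve the sequences separately. This doubles the number of crossings and cancels the gain.

**Related Work:** The symmetric problem with one constraint is known as Ordered TSP. Armbruster, Mnich and Nägele [3] gave a $3/2+1/e$ approximation and extended it to several sequences; see also [1, 5]. Li [16] reduces ATSPP to ATSP with arbitrarily small loss and also treats a fixed number of ordered vertices. Our sequences have unbounded length. For arbitrary precedence constraints, super-constant hardness was shown by Charikar et al. [6]. That result does not apply to a fixed number of sequences.

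Friggstad [12] showed that covering a directed graph by walks between prescribed pairs admits no bounded ratio unless P = NP; see [8] for a fixed number of pairs. In that problem further crossings are forbidden. In ours they are available, and the task is to show that many are needed.

We borrow several ideas. The label-dependent permutations of Section 3.1 are modeled on Feige's partition systems [10]. Making the paths of inconsistent labels collide is the approach of hardness proofs for routing with congestion [2, 9]. Excluding unintended paths by a random construction with few short cycles is a technique of Andrews and Zhang [2]. Grids of pairwise crossing paths are familiar from the integrality gap example in [13].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. A *Label Cover* instance consists of a bipartite graph $(U,W,E)$, finite alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for every edge $e$. Labelings $f:U\to\Sigma$ and $\psi:W\to\Gamma$ *satisfy* the edge $e=uw$ if $\pi_e(f(u))=\psi(w)$. The *value* of the instance is the largest fraction of edges that can be satisfied together. The PCP theorem [4] and parallel repetition [18], applied to the regular formulas of [10], give the following.

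**Theorem 2.1.** *For every $\delta>0$ there are alphabets $\Sigma,\Gamma$ and integers $d_U,d_W$ such that it is NP-hard to distinguish instances of value $1$ from instances of value at most $\delta$, where all vertices of $U$ have degree $d_U$ and all vertices of $W$ have degree $d_W$.*

We also use a standard concentration bound; see [17].

**Lemma 2.2.** *Let $F$ be a function of at most $\Delta$ independent, uniformly random bijections between sets of size $N$. Suppose that exchanging two values of one bijection changes $F$ by at most $1$. Then $\Pr[F<\mathbb E F-\varepsilon N]\le\exp(-\varepsilon^2N/(2\Delta))$.*

*Proof.* Reveal the at most $\Delta N$ values one at a time. Two outcomes of a step can be coupled so that the completed bijections differ by one exchange. The conditional expectation of $F$ therefore changes by at most $1$ in each step, and Azuma's inequality applies. □

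A *network* is a directed acyclic graph with the following additional data.

- There is a set $X$ of *groups* and a set $X\times[N]$ of *commodities*. We put $K=|X|N$.
- Each commodity $c$ has its own *source* $s_c$, with no entering arcs, and its own *sink* $t_c$, with no leaving arcs. All other vertices are *internal*.
- For each commodity $c$ and label $a\in\Sigma$ there is a designated $s_c$-$t_c$ path, the *route* $(c,a)$. Every route has $L$ vertices, and the network has $KL$ vertices.

A commodity is *rigid* if its routes are internally disjoint and are the only paths from its source to its sink. The $N$ routes $((x,i),a)$ with $i\in[N]$ form the *track* $(x,a)$.

Given $\varepsilon$ and a set $S$ of routes, a track is *light* if it has at most $\varepsilon N$ routes in $S$, and *heavy* otherwise. We write $S^\circ$ for the set of routes in $S$ that belong to light tracks.

## 3 Antichain Lemma

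Both lower bounds rest on one construction.

**Lemma 3.1.** *For every $\varepsilon\in(0,1/2]$ there are $\delta>0$ and a polynomial time algorithm that turns an instance from Theorem 2.1 into a network with the following properties. The degrees of the network and the numbers $N$ and $L$ are bounded in terms of $\varepsilon$.*

*(N1) All but at most $\varepsilon K$ commodities are rigid.*

*(N2) If the value is $1$, there is a map $f:X\to\Sigma$ such that the routes $((x,i),f(x))$ partition the vertices.*

*(N3) If the value is at most $\delta$, then for every set $S$ of routes there is an antichain of internal vertices that avoids all routes in $S$ and has size at least*
$$K\exp\Big(-\frac{|S^\circ|}{2K}\Big)-6\varepsilon K-\varepsilon|S|.$$

We first construct a coarse outline of the network, which deals with heavy tracks. We then fill it with grids, which deal with light tracks.

### 3.1 Boxes

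A *box system* has $T$ levels, each consisting of $|X|$ boxes. Every track $(x,a)\in X\times\Sigma$ is assigned one box on each level. The *box graph* has an arc from each box of a track to the next box of that track. A *cut* is a set of $|X|$ boxes that is an antichain in the box graph and contains exactly one box of every track.

**Lemma 3.2.** *Let $\gamma\in(0,1)$ and $\delta=\gamma^2/2$. An instance from Theorem 2.1 can be turned in polynomial time into a box system with $T$ levels and at most $\Delta$ tracks through each box, where $T$ and $\Delta$ depend only on $\gamma$, such that the following hold.*

*(i) If the value is $1$, there is a map $f:X\to\Sigma$ such that the tracks $(x,f(x))$ use every box exactly once.*

*(ii) If the value is at most $\delta$, then for every set $H$ of tracks there is a cut in which at most $\gamma\sqrt{|H||X|}$ boxes are used by $H$.*

*Proof.* Let $p=\lceil|\Sigma|^2/\delta^2\rceil$. A group is a tuple $x=(u,e_1,\dots,e_p)$, where $u\in U$ and the $e_i$ are edges at $u$, with repetitions allowed. For $i\in[p]$ and $w\in W$, let $X_{i,w}$ be the set of groups whose edge $e_i$ ends at $w$. This set has size $b=d_Wd_U^{p-1}$. Number its members from $1$ to $b$, and let $\nu_i(x)$ be the number of $x$.

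There is one level $(i,\phi)$ for every $i\in[p]$ and every family $\phi=(\phi_y)_{y\in\Gamma}$ of permutations of $[b]$. The levels with the same $i$ are consecutive and form *phase* $i$. The boxes of each level are indexed by $W\times[b]$. If $x\in X_{i,w}$, then on level $(i,\phi)$ the track $(x,a)$ uses the box
$$\big(w,\ \phi_y(\nu_i(x))\big),\qquad\text{where } y=\pi_{e_i}(a).$$
We can take $\Delta=b|\Sigma|$.

For (i), give each group the label of its vertex $u$ in a satisfying labeling. All members of $X_{i,w}$ then have the same $y$. They use each box $(w,\cdot)$ of the level once, since $\phi_y$ is a permutation.

For (ii), let $H_{i,w,y}$ be the set of $x\in X_{i,w}$ that have a track $(x,a)\in H$ with $\pi_{e_i}(a)=y$. Let $\psi_i(w)$ be a label $y$ that maximizes $|H_{i,w,y}|$, and let $h_{i,w}$ be this maximum.

Fix $i$. For each $w$, choose a family $\phi$ such that, for every $y$, the permutation $\phi_y$ sends the numbers of the members of $H_{i,w,y}$ into $[h_{i,w}]$. Take the $b$ boxes $(w,\cdot)$ of level $(i,\phi)$. Different $w$ may use different levels. The boxes taken still form a cut, because arcs within a phase do not change $w$. At most $\sum_w h_{i,w}$ of them are used by $H$. It remains to bound the average of this sum over $i$.

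Let $A(x,a)$ be the fraction of indices $i$ for which $\pi_{e_i}(a)$ is the label that $\psi_i$ gives to the endpoint of $e_i$ in $W$. Put $A_x=\max_aA(x,a)$. Choose $x$ uniformly at random. Given $u$, the quantity $A(x,a)$ is an average of $p$ independent indicator variables. Its expected distance from its mean $\bar A(u,a)$ is therefore at most $1/(2\sqrt p)$.

Now label each $u$ by a maximizer of $\bar A(u,\cdot)$. Together with any $\psi_i$, this labeling satisfies at most a $\delta$ fraction of the edges. Averaging over $i$ gives $\mathbb E_u\max_a\bar A(u,a)\le\delta$. Hence
$$\mathbb E_x A_x\le\delta+\frac{|\Sigma|}{2\sqrt p}\le2\delta .$$

Let $k_x$ be the number of tracks of $x$ in $H$. The group $x$ is counted in $\sum_w h_{i,w}$ for at most a $\min(1,k_xA_x)\le\sqrt{k_xA_x}$ fraction of the indices $i$. By the Cauchy–Schwarz inequality,
$$\frac1p\sum_i\sum_w h_{i,w}\le\sum_x\sqrt{k_xA_x}\le\sqrt{|H|\cdot2\delta|X|}=\gamma\sqrt{|H||X|}. \qquad\square$$

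### 3.2 Grids

Apply Lemma 3.2 with $\gamma=\varepsilon^{3/2}$, and put
$$m=\lceil1/\varepsilon^2\rceil,\qquad r=\lceil2\Delta^2/\varepsilon^2\rceil,\qquad D=2^\Delta rT.$$
The number $N$ is a large multiple of $m$, which we choose last.

A *grid* has vertex set $[m]\times[m]$, with arcs from $(i,j)$ to $(i+1,j)$ and to $(i,j+1)$. Its rows and columns are directed paths, which we call *lines*. Each line is the only path between its two ends. A *sheet* consists of $N/m$ disjoint grids, so it has $N$ rows and $N$ columns.

We replace each box by a sequence of $2^\Delta r$ sheets. Give the tracks through the box distinct numbers in $[\Delta]$, and assign each pattern in $\{\text{row},\text{column}\}^\Delta$ to $r$ of the sheets. The pattern of a sheet gives every track through the box an orientation. For every sheet and every such track, choose a uniformly random bijection from $[N]$ to the lines of that orientation. All these choices are independent.

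The route $((x,i),a)$ starts at the source of $(x,i)$ and passes, in order, through all sheets of all boxes of the track $(x,a)$. In each sheet it follows the line that the track's bijection assigns to $i$. It ends at the sink of $(x,i)$. We add the *connecting arcs* that join these pieces, and no other arcs.

Every route meets one grid at each *depth* $1,\dots,D$ and has $L=Dm+2$ vertices. The network has $KL$ vertices and bounded degrees. Each grid lies on at most $\Delta m$ routes.

**Claim 3.3.** *A commodity fails to be rigid with probability at most $D|\Sigma|^2(\Delta m)^D/N$.*

*Proof.* Fix a commodity $c$, and let $Q_1$ be the set of its routes. Let $Q_{d+1}$ consist of all routes whose grid at depth $d$ lies on a route of $Q_d$. Then $Q_1\subseteq Q_d$ and $|Q_d|\le|\Sigma|(\Delta m)^{d-1}$. The set $Q_d$ depends only on the bijections at depths less than $d$.

Two distinct routes share their grid at depth $d$ with probability at most $m/N$. So, except with the stated probability, there is no $d$ for which a route of $c$ shares its grid at depth $d$ with a different route of $Q_d$. Assume this from now on. In particular, the routes of $c$ are internally disjoint.

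Consider any $s_c$-$t_c$ path, and choose routes $\rho_1,\dots,\rho_{D+1}$ that contain its successive connecting arcs. Both $\rho_1$ and $\rho_{D+1}$ are routes of $c$. Since $\rho_d$ and $\rho_{d+1}$ share their grid at depth $d$, we have $\rho_d\in Q_d$ for all $d$. Downward induction on $d$ now gives $\rho_d=\rho_{D+1}$. The path thus enters and leaves each grid at the ends of one line of this route, and so it equals the route. □

Call a box *good* if the following holds. Suppose we select at most $\varepsilon N$ routes from each track through the box, and $\lambda N$ routes in total. Then some sheet of the box contains an antichain of size at least $(e^{-\lambda/2}-4\varepsilon)N$ that avoids the selected routes.

**Claim 3.4.** *A box fails to be good with probability at most $(2/e)^{\Delta N}$.*

*Proof.* Fix a selection, and let $\mu_\tau\le\varepsilon$ be the selected fraction of track $\tau$. Split the tracks greedily into two classes, so that $\sum\mu_\tau\le(\lambda+\varepsilon)/2$ in each class. Consider one of $r$ sheets in which the first class uses rows and the second uses columns.

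Suppose a grid of this sheet has $y$ unused rows and $y'$ unused columns. Intersect the $k$-th smallest unused row with the $k$-th largest unused column, for $k\le\min(y,y')$. This gives an antichain that avoids the selected routes. There are no paths between grids of the same sheet. The sheet therefore contains such an antichain of size $F=\sum\min(y,y')$, where the sum is over its grids.

A fixed row is unused with probability $\theta=\prod(1-\mu_\tau)$, where the product is over the first class. For $\mu\le\varepsilon\le1/2$ we have $1-\mu\ge e^{-(1+2\varepsilon)\mu}$. Since also $(\lambda+1)e^{-\lambda/2}\le2$,
$$\theta\ge e^{-(1+2\varepsilon)(\lambda+\varepsilon)/2}\ge e^{-\lambda/2}\big(1-\varepsilon(\lambda+1)\big)\ge e^{-\lambda/2}-2\varepsilon .$$
Each track of the class uses a uniformly random set of rows of a fixed size. Two distinct rows are thus both unused with probability at most $\theta^2$, and $\operatorname{Var}y\le m/4$. The same bounds hold for columns. Hence
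$$\mathbb E\min(y,y')\ge(e^{-\lambda/2}-2\varepsilon)m-\sqrt m\ge(e^{-\lambda/2}-3\varepsilon)m,$$
and $\mathbb EF\ge(e^{-\lambda/2}-3\varepsilon)N$.

An exchange in one bijection frees at most one line and occupies at most one line, so it changes $F$ by at most $1$. By Lemma 2.2, all $r$ sheets have $F<(e^{-\lambda/2}-4\varepsilon)N$ with probability at most
$$\exp\big(-r\varepsilon^2N/(2\Delta)\big)\le e^{-\Delta N}.$$
There are at most $2^{\Delta N}$ selections, and the claim follows. □

*Proof of Lemma 3.1.* There are $T|X|$ boxes. By the two claims, a sufficiently large constant $N$ makes the expectation of
$$\#\{\text{commodities that are not rigid}\}+N\cdot\#\{\text{boxes that are not good}\}\tag{1}$$
at most $\varepsilon K$. The box graph has bounded degree and depth, so each event counted in (1) depends on a bounded number of bijections. Each bijection has $N!$ possible values. We can therefore compute conditional expectations by enumeration, and fix the bijections one at a time so that (1) ends up at most $\varepsilon K$. This takes polynomial time and gives (N1).

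For (N2), take $f$ from Lemma 3.2(i). Every box lies on exactly one chosen track. In each sheet of the box, the routes of that track use all the rows or all the columns.

For (N3), let $H$ be the set of heavy tracks, so that $|H|\le|S|/(\varepsilon N)$. Lemma 3.2(ii) gives a cut in which $H$ uses at most
$$\gamma\sqrt{|H||X|}\le\frac{\varepsilon\sqrt{|S|K}}{N}\le\frac{\varepsilon(|S|+K)}{N}$$
boxes. Discard these boxes, and discard the at most $\varepsilon K/N$ boxes that are not good.

For a box $B$ of the cut, let $\lambda_BN$ be the number of routes of $S^\circ$ through $B$. Every track meets the cut once, so the average of $\lambda_B$ over the whole cut is $|S^\circ|/K$. Each box that was not discarded supplies an antichain of size at least $(e^{-\lambda_B/2}-4\varepsilon)N$ that avoids $S$. The union of these is an antichain, because a path between different boxes yields a path in the box graph. Its size is at least
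$$\sum_{B\text{ in the cut}}(e^{-\lambda_B/2}-4\varepsilon)N-\varepsilon(|S|+K)-\varepsilon K .$$
Convexity of the exponential function gives (N3). □

## 4 Hardness of Path-constrained ATSPP

Fix a small $\varepsilon>0$, and let $\mathcal N$ be the network of Lemma 3.1. We prove the theorems with an error of $O(\varepsilon)$, which suffices.

Both reductions start by looking for a partition $\mathcal P$ of the vertices of $\mathcal N$ into $K$ paths from sources to sinks. A path of $\mathcal P$ may end at the sink of another commodity. Since $\mathcal N$ is acyclic, this is a bipartite matching problem. If there is no such partition, then (N2) shows that the Label Cover instance does not have value $1$, and we are done. We assume from now on that $\mathcal P$ has been found.

The *reverse* of $\mathcal N$ is obtained by reversing all arcs and routes, and exchanging the source and sink of each commodity. It also satisfies (N1)–(N3). Let $g$ be the smallest even integer that is at least $1/\varepsilon$. A *link* is a directed path with $\Lambda=\lceil(L+1)/\varepsilon\rceil$ new interior vertices. All arcs have length one.

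In both constructions $s$ is the last interior vertex of a link, and $t$ is the vertex before it. Thus $(t,s)$ is the only arc entering $s$. The feasible closed walks from $s$ are exactly the feasible $s$-$t$ walks followed by this arc. Subtracting one from all lengths only widens a gap, so it is enough to consider closed walks.

### 4.1 One path constraint

Number the commodities from $1$ to $K$. Take disjoint networks $\mathcal N_1,\dots,\mathcal N_g$, where $\mathcal N_j$ is a copy of $\mathcal N$ for odd $j$ and a copy of its reverse for even $j$. Order the pairs $(c,j)\in[K]\times[g]$ lexicographically, and regard the order as cyclic. The pair $(c,j)$ stands for commodity $c$ in $\mathcal N_j$.

Join the sink of each pair by a link to the source of the next pair. Let $s$ lie on the link from $(K,g)$ to $(1,1)$. The path constraint lists all sources in lexicographic order. The graph has
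$$n=gK(L+\Lambda)\le(1+\varepsilon)gK\Lambda$$
vertices.

*Proof of Theorem 1.1.* We first exhibit a Hamiltonian cycle. Use all links, the paths of $\mathcal P$ in the odd copies, and their reverses in the even copies. Each even copy undoes the permutation of commodities made by the copy before it. Starting from the source of $(c,1)$, we therefore arrive after $g$ copies at the source of $(c+1,1)$, with $c$ taken modulo $K$. The paths and links form a single cycle, and the instance is certified.

If the Label Cover value is $1$, the routes from (N2) and the links form a Hamiltonian cycle that respects the constraint. Thus $\mathrm{OPT}=n$.

Suppose the value is at most $\delta$, and consider a feasible closed walk. It is a cyclic sequence of *crossings*, each consisting of a source-sink path in one copy followed by a link. The copies are crossed in cyclic order, so all are crossed the same number $R$ of times. We claim that
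$$R\ge(1+e^{-1/2}-10\varepsilon)K.\tag{2}$$
We may assume that $R\le2K$.

Mark one visit to each source so that the marked visits occur in the prescribed order. They cut the closed walk into $gK$ *legs*. The number of crossings in a leg is $1$ modulo $g$. Hence at most $gR/g\le2K$ legs have more than one crossing. Choose a copy in which at most $2K/g\le2\varepsilon K$ of these legs begin.

Every other leg that begins in this copy goes from the source of a commodity to the sink of the same commodity. If the commodity is rigid, the leg follows a route. By (N1), we obtain a set $S$ of routes of distinct commodities with $(1-3\varepsilon)K\le|S|\le K$.

By (N3), this copy contains an antichain of size at least $(e^{-1/2}-7\varepsilon)K$ that avoids $S$. The walk visits every vertex of the antichain, and a crossing contains at most one of them. These crossings are different from the $|S|$ crossings already counted, which proves (2).

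The walk therefore has length at least
$$gR\Lambda\ge\frac{1+e^{-1/2}-10\varepsilon}{1+\varepsilon}\cdot n .$$
The theorem now follows from Theorem 2.1. □

### 4.2 Two path constraints

Identify $\Sigma$ with $\{0,\dots,\sigma-1\}$ and number the groups from $1$ to $|X|$. Put $J=\lceil1/\varepsilon\rceil$ and $Z=\sigma J^2$. For $z\in\{0,\dots,Z-1\}$ and $j\in[g]$, let $\mathcal N_{z,j}$ be a copy of $\mathcal N$ if $j$ is odd, and a copy of its reverse if $j$ is even.

An *index* $\omega=(x,z,i,j)$ stands for commodity $(x,i)$ in $\mathcal N_{z,j}$. Let $\alpha_\omega$ be its source. There are $M=KZg$ indices, and we order them lexicographically. Let $\omega^+$ be the cyclic successor of $\omega$ among the indices with the same $x$. Let $\omega\oplus a$ be obtained from $\omega$ by adding $aJ$ to $z$ modulo $Z$.

We complete the graph in three steps.

1. Delete the arcs leaving the sources, and add a new vertex $\beta_\omega$ for every index. For every $\omega$ and $a\in\Sigma$, add an arc from $\alpha_\omega$ to $\beta_{\omega\oplus a}$, and an arc from $\beta_{\omega\oplus a}$ to the second vertex of the route of $\omega$ with label $a$.
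2. Join the sink of each index $\omega$ to $\alpha_{\omega^+}$ by a link. Let $o_x$ be the last interior vertex of the link that leaves the last index of group $x$.
3. Add two *transfer arcs* from each $o_x$. They lead to $\alpha_{(x+1,0,1,1)}$ and to $\alpha_{(x+1,Z-\sigma J,1,1)}$, where $x+1$ is taken cyclically.

Let $s=o_{|X|}$. The first constraint lists the vertices $\alpha_\omega$ in lexicographic order, and the second lists the vertices $\beta_\omega$ in that order. The graph has bounded degree, and it has
$$n=M(L+1+\Lambda)\le(1+\varepsilon)M\Lambda$$
vertices.

**Claim 4.1.** *A Hamiltonian cycle of this graph can be found in polynomial time. If the Label Cover value is $1$, then $\mathrm{OPT}\le(1+\varepsilon)n$.*

*Proof.* Use $\mathcal P$ or its reverse in every copy. The deleted first arc of the path from $\alpha_\omega$ belongs to a route with some label $a$, which we can choose independently of $z$. Replace that arc by the two arcs through $\beta_{\omega\oplus a}$. Every $\beta$-vertex is then used exactly once.

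As in Section 4.1, each even copy undoes the permutation made by the preceding odd copy. The paths and links therefore form one cycle for each group $x$, and this cycle contains the arc from $o_x$ to $\alpha_{(x,0,1,1)}$. Replacing these arcs by the first kind of transfer arc gives a Hamiltonian cycle.

Now let $f$ be as in (N2). For a group $x$ with $a=f(x)$, go from each $\alpha_\omega$ of that group to $\beta_{\omega\oplus a}$, along the route with label $a$, and through the link to $\alpha_{\omega^+}$. This defines a cycle $C_x$. The cycles $C_x$ partition the vertices.

Visit the groups in order. Enter $C_x$ by the transfer arc at $z=Z-\sigma J$, continue to $o_x$, and then make one full lap. The full lap visits the $\alpha$-vertices of the group in order. It does the same for the $\beta$-vertices if $a=0$. If $a>0$, the $\beta$-vertices are visited in order starting from the first arrival at $z=Z-aJ$. The total length is $(1+\sigma J/Z)n\le(1+\varepsilon)n$. □

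**Lemma 4.2.** *If the Label Cover value is at most $\delta$, then $\mathrm{OPT}\ge(2-15\varepsilon)n/(1+\varepsilon)$.*

*Proof.* A feasible closed walk again splits into crossings. A crossing starts at an $\alpha$-vertex, visits a $\beta$-vertex, passes through one copy to a sink, and follows the link from that sink. Its last arc may be a transfer arc. The coordinate $j$ advances cyclically from one crossing to the next. Let $R$ now denote the total number of crossings. It suffices to show that $R\ge(2-15\varepsilon)M$, and we may assume that $R\le2M$.

Mark visits that witness the two constraints. Call a crossing *$\alpha$-direct* if, for some $\omega$ whose commodity is rigid,

- it contains the marked visit to $\alpha_\omega$,
- the next crossing contains the marked visit to $\alpha_{\omega^+}$, and
- it uses no transfer arc.

Define *$\beta$-direct* in the same way, with $\beta_\omega$ and $\beta_{\omega^+}$. Let $R_k$ be the number of crossings that have exactly $k$ of these two properties.

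*There are many direct crossings.* For either constraint, we count the indices $\omega$ that do not give a direct crossing. At most $\varepsilon M$ have a commodity that is not rigid. There are $|X|$ indices that are last in their group. For at most $2\sigma|X|$ indices, the vertex of $\omega^+$ is the head of a transfer arc or an out-neighbor of such a head. These last two kinds together number at most $3\sigma|X|\le3\varepsilon M$.

For any other failing index, the marked visits for $\omega$ and $\omega^+$ are more than one crossing apart, and hence more than $g$ crossings apart. There are at most $R/g\le2\varepsilon M$ such indices. Adding over the two constraints gives
$$R_1+2R_2\ge2(1-6\varepsilon)M.\tag{3}$$

*Direct crossings follow routes.* The arcs added in step 1 preserve $x$, $i$ and $j$. The map $\omega\mapsto\omega^+$ permutes the triples $(x,i,j)$ in a way that does not depend on $z$. A direct crossing of either kind therefore enters a copy at the second vertex of a route of a rigid commodity, and leaves at the sink of the same commodity. So it follows that route.

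Call a crossing *double* if it is direct of both kinds. A double crossing that starts at $\alpha_\omega$ leaves through the sink of $\omega$, and so it lies in the copy of $\omega$. If its route has label $a$, then its marked visits are to $\alpha_\omega$ and $\beta_{\omega\oplus a}$.

Let $S_{z,j}$ be the set of routes followed by direct crossings in $\mathcal N_{z,j}$. Light tracks of this copy are defined with respect to $S_{z,j}$.

*Few double crossings use light tracks.* Call $(x,z)$ *mixed* if two double crossings that start at indices of the form $(x,z,\cdot,\cdot)$ have different labels. The $z$-coordinates of their $\beta$-vertices then differ, as integers, by at least $J$, because $\sigma J\le Z$.

Fix $x$ and list its double crossings in the order of the walk. Both constraints are respected, so the $z$-coordinates of the $\alpha$-vertices and of the $\beta$-vertices are both non-decreasing. During each mixed value of $z$, the coordinate of the $\beta$-vertices grows by at least $J$. Hence at most $Z/J\le\varepsilon Z$ values of $z$ are mixed. Over all groups, mixed pairs account for at most $\varepsilon M$ double crossings.

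If $(x,z)$ is not mixed, its double crossings in $\mathcal N_{z,j}$ follow distinct routes of a single track. If that track is light, there are at most $\varepsilon N$ of them. Summing over $x,z,j$ gives at most $\varepsilon M$ further crossings. Therefore
$$\sum_{z,j}|S_{z,j}^\circ|\le R_1+2\varepsilon M,\qquad\sum_{z,j}|S_{z,j}|\le R\le2M.$$

*There are many other crossings.* Apply (N3) in every copy, and use $e^{-y}\ge1-y$. A crossing contains at most one vertex of the resulting antichains, and a direct crossing contains none. Hence
$$R_0\ge M-\tfrac12(R_1+2\varepsilon M)-6\varepsilon M-2\varepsilon M=(1-9\varepsilon)M-\tfrac12R_1.$$
Together with (3), this gives
$$R=R_0+R_1+R_2\ge(1-9\varepsilon)M+\tfrac12(R_1+2R_2)\ge(2-15\varepsilon)M. \qquad\square$$

*Proof of Theorem 1.2.* The lower bound follows from Theorem 2.1, Claim 4.1 and Lemma 4.2.

The upper bound uses a standard concatenation; see the discussion in [3]. Suppose there are $q$ constraints. Find a shortest $s$-$t$ walk that respects them but need not visit the other vertices. Dynamic programming does this in time $n^{O(q)}$: a state records the progress in each sequence and the vertex served last. This walk has length at most OPT. Precede it by one traversal of the given Hamiltonian cycle, starting at $s$. The result is feasible and has length at most $\mathrm{OPT}+n$. Finally, $\mathrm{OPT}\ge n-1$. □

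## 5 Conclusions

A single path constraint rules out ratios below $1+e^{-1/2}$, unless P = NP, even when an optimal unconstrained solution is known. For certified instances with any fixed number $q\ge2$ of constraints, the threshold is $2$. Our reductions give no new lower bound for unconstrained ATSP or ATSPP. Two questions remain open.

The first is the threshold for certified instances with one constraint, which lies between $1+e^{-1/2}$ and $2$. The constant $e^{-1/2}$ enters only through the grids in Claim 3.4. A replacement for the grid in which random paths leave a larger antichain, and which still admits no unintended paths, would improve Theorem 1.1.

The second concerns general arc lengths. For tours with a fixed number of constraints, concatenation loses an additive $1$ over the ratio for ATSP. For paths, the augmentation lemma of [7] turns a ratio $\beta$ for ATSPP into $1+2\beta$. Our bounds are the same for tours and for paths, and we do not know whether any of the additional loss for paths is necessary.
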